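# Training Only the Biases: Sharp Approximation and Excess Risk Bounds for Deep Networks with Random Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convolutional and fully connected ReLU networks whose weights are frozen at the standard Gaussian initialization, so that only the biases are trained. We show that, up to logarithmic factors, a trainable bias is worth as much as a trainable weight. First, one random convolutional network can approximate every norm-bounded network on a given pattern of connections, even one without weight sharing, with about one bias per weight of the target. Second, a random fully connected network of width $N$ and depth $L$ can memorize $NL^2$ separated points and approximate $\alpha$-Hölder functions, $\alpha\le1$, at the rate $(NL^2)^{-\alpha/d}$, up to logarithmic factors. Both orders are optimal for every choice of frozen weights, and they match fully trained networks of the same depth with as many trainable parameters. Finally, empirical risk minimization over the biases attains the minimax rates for the least squares and hinge losses up to logarithmic factors, including for inputs near a low-dimensional manifold. The proofs rest on a nearly optimal subset sum theorem for random rank-one matrices and on a form of bit extraction that tolerates inexact weights.

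## 1. Introduction

Let $X\in[0,1]^d$ be an input with label $Y\in\{-1,1\}$. A neural network classifier is usually fitted by minimizing an empirical convex surrogate risk. Its excess risk is then governed by the capacity and the approximation power of the network class.

Shen, Jiao, Lin and Huang (2021) carried out this analysis for a general class of convolutional neural networks (CNNs) that contains the fully connected networks. A distinctive feature of their class is the unrestricted bias vector in every convolutional layer. A layer with $r$ filters of size $s$, applied at $m$ positions, has $rs$ weights and $rm$ biases. When $m\gg s$, most of the parameters in their covering number bound are biases. Their approximation bound, however, uses a construction whose weights are chosen for the target function. This raises a basic question: how much can the biases do by themselves?

The same question arises in practice, where tuning only the biases can be competitive with tuning a whole model (Cai et al., 2020; Ben Zaken et al., 2022). Williams et al. (2025) proved that networks with random weights and learned biases are universal approximators. Their argument needs a width exponential in the input dimension, and it leaves open whether biases are *efficient* parameters.

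There are reasons to doubt that they are. A bias can neither rescale nor delete an individual connection. The gradient of a frozen ReLU network ranges over a finite set that is fixed at initialization. Moreover, the optimal constructions for deep networks use exponentially precise weights. We show that these obstacles cost only logarithmic factors in the optimal rates.

### 1.1 Our contributions

1. **Biases can replace weights.** A CNN with frozen random filters approximates all locally connected networks on the same windows (Theorem 2). For nonexpansive layers or logarithmic depth, the number of biases exceeds the number of target weights by only logarithmic factors.

2. **The sharp law in width and depth.** With only the biases trained, the memorization capacity of a random fully connected network is $NL^2$, and its approximation rate is $(NL^2)^{-\alpha/d}$, up to logarithmic factors (Theorem 3, Corollary 4 and Theorem 5). For fixed $d$, this holds for every ratio of width to depth, once both exceed a power of a logarithm.

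3. **Optimal excess risk.** Training only the biases attains minimax rates, up to logarithmic factors, with prefactors polynomial in $d$. Near a manifold, the exponent depends only on the intrinsic dimension (Theorem 6 and Section 5).

4. **Subset sums.** Subset sums of about $rs\{\log^2(2rs)+\log(1/\varepsilon)\}$ random rank-one $r\times s$ matrices are $\varepsilon$-dense in the unit ball (Lemma 7). By counting, at least $rs\log_2(1/\varepsilon)$ matrices are needed.

Section 2 gives the setting. Section 3 treats the estimation and approximation errors, and Section 4 combines them. Section 5 works out two losses. Sections 6 and 7 discuss earlier work and open questions. The proofs are in the Appendix.

## 2. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

### 2.1 Misclassification error and surrogate losses

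Write $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $R(f)=\mathbb P\{\operatorname{sign}f(X)\ne Y\}$, and let $R_0$ be the Bayes risk. For a convex loss $\phi$, put $R^\phi(f)=\mathbb E\phi(Yf(X))$. Let $f^*$ minimize $R^\phi$ over measurable functions with values in $[-1,1]$, and put $\mathcal E(f)=R^\phi(f)-R^\phi(f^*)$.

**Assumption 1.** The loss $\phi$ is $B_\phi$-Lipschitz on $[-1,1]$. There are $c_0>0$ and $\theta\in[0,1]$ such that $\mathbb E|f(X)-f^*(X)|^2\le c_0\,\mathcal E(f)^\theta$ for all measurable $f$ with values in $[-1,1]$.

The second condition always holds with $\theta=0$ and $c_0=4$. We write $\omega_f$ for the Euclidean modulus of continuity of $f$.

### 2.2 Convolutional networks with frozen weights

A layer has $m$ positions, each with $N$ channels. Position $i$ reads an ordered window of $\kappa$ positions of the previous layer; zero padding is allowed. If the previous layer has $N'$ channels, the content of the window is a vector $z_i\in\mathbb R^{\kappa N'}$. The preactivation at position $i$ is
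$$Wz_i+b_i,\qquad W\in\mathbb R^{N\times\kappa N'},\quad b_i\in\mathbb R^N .$$
As in Shen et al. (2021), the filters $W$ are shared across positions and the biases $b_i$ are not. The activation $\sigma(t)=\max\{t,0\}$ follows every layer except the last.

A layer is *pointwise* if position $i$ reads only position $i$. It is *fully connected* if it has one position, whose window is the whole previous layer. In a *locally connected* network, the matrix $W$ may also depend on $i$.

In a *random network*, all weights are independent $\mathcal N(0,2/F)$ variables, where $F=\kappa N'$ is the fan-in of the layer (He et al., 2015). This includes the weights of the output layer. They are never changed. We write $f_b$ for the function computed with bias vector $b$, and $\bar f_b$ for its truncation to $[-1,1]$.

Except in Section 3.2, we use the fully connected member of this class, with input in $[0,1]^d$, scalar output, $L$ layers and hidden width $N$. It has at most $NL$ biases.

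**Assumption 2.** For sufficiently large absolute constants $C_0$ and $H_0$,
$$H\ge\max\{H_0,\,dNL^2\},\qquad P=\log H,\qquad N\ge C_0d^2P^4,\qquad L\ge C_0P^2 .$$

Here $H$ is a free resolution parameter, which in applications is polynomial in the other quantities. We set
$$M=\frac{NL^2}{C_0P^7}.$$

## 3. Excess $\phi$-risk

### 3.1 Estimation error

Given an i.i.d. sample $(X_i,Y_i)_{i=1}^n$, independent of the weights, define
$$\hat f_n\in\arg\min_{f\in\mathcal F}\frac1n\sum_{i=1}^n\phi(Y_if(X_i)),\qquad \mathcal F=\{\bar f_b:\|b\|_\infty\le e^{P^3}\}.$$

**Lemma 1.** Suppose that Assumptions 1 and 2 hold, that $H\ge n$, and that all weights are at most $H$ in absolute value. With probability at least $1-\delta$ over the sample,
$$\mathcal E(\hat f_n)\le 3\inf_{f\in\mathcal F}\mathcal E(f)+C\left(\frac{NL^2P+\log(1/\delta)}{n}\right)^{1/(2-\theta)},$$
where $C$ depends only on $B_\phi$ and $c_0$.

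This bound is standard. The main task is to show that the capacity $NL^2$, for which it charges, can be used for approximation.

### 3.2 Approximation error: replacing weights by biases

Fix a locally connected architecture with $L$ layers. Layer $\ell$ has $m_\ell$ positions, $r_\ell$ channels and windows of size $\kappa_\ell$. The input has $r_0$ channels. With $s_\ell=\kappa_\ell r_{\ell-1}$, the number of weights is
$$\mathcal S=\sum_\ell m_\ell r_\ell s_\ell .$$
For $\Lambda\ge1$, let $\mathcal F_{LC}(\Lambda)$ consist of the networks whose matrices $A_{\ell,i}$ and biases $c_{\ell,i}$ satisfy $\sqrt{\kappa_\ell}\|A_{\ell,i}\|_2\le\Lambda$ and $\|c_{\ell,i}\|_2\le\Lambda$. Let $\|z\|_*$ be the maximum over positions of the Euclidean norm of the channel vector.

The *expanded CNN* replaces layer $\ell$ by a *block*: one convolutional layer with the same windows, followed by $k$ pointwise layers, all with $N_\ell$ channels. Its output is read from the first $r_L$ channels. Put $N_0=r_0$.

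**Theorem 2 (Simulation).** Let $\varepsilon,\delta\in(0,1/2)$. Suppose that $k\ge C\log(2\Lambda\max_\ell\kappa_\ell\max_\ell N_\ell)$ and
$$N_\ell\ge Cr_\ell s_\ell\{k^2+\log(L\Lambda^L/\varepsilon)\}\log(L/\delta),\qquad \ell=1,\dots,L.$$
With probability at least $1-\delta$, the random expanded CNN has the following property. For every $f\in\mathcal F_{LC}(\Lambda)$ there is a bias vector $b$ such that
$$\sup_{\|x\|_*\le1}\|f_b(x)-f(x)\|_*\le\varepsilon .$$

With the smallest admissible sizes, the number of biases is $\mathcal S(1+L\log\Lambda)$ times logarithmic factors. The number of channels does not depend on the number of positions. Thus, once the biases are untied, neither sharing the filters nor freezing them is a substantial restriction. For fully connected targets with $\Lambda=1$, width $r$ is simulated by width $r^2$, up to logarithmic factors.

**Remark.** The count is nearly optimal already for one fully connected $r\times s$ layer. The matrices with entries $\pm\mathcal S^{-1/2}$ produce $2^{\mathcal S}$ sign patterns at the $s$ basis vectors. Suppose a frozen network with $p$ biases and $L'$ layers approximates all of them with $\varepsilon<\mathcal S^{-1/2}$. Inequality (5) in the Appendix then gives $pL'\log_2(sp+1)\ge\mathcal S$.

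### 3.3 Approximation error: the sharp law in width and depth

Simulation does not give the optimal dependence on depth. The optimal trained networks expand distances at every layer, so the factor $L\log\Lambda$ in Theorem 2 is large. The next theorem uses a different construction.

For $h\ge1/H$ and $x_0\in[0,h)^d$, the *cell* with index $t\in\mathbb Z^d$ is
$$\{x\in[0,1]^d:\lfloor(x+x_0)/h\rfloor=t\}.$$
Its *core* is the subset on which every coordinate of $(x+x_0)/h-t$ lies in $[1/H,1-1/H]$.

**Theorem 3 (Memorization).** Under Assumption 2 there is an event $\mathcal G$, of probability at least $1-1/H$ over the weights, on which all weights are at most $H$ in absolute value and the following holds. For every $h\ge1/H$, every $x_0$, every collection of at most $M$ cells and all labels $\xi_t\in[-1,1]$, there is a $b$ with $\|b\|_\infty\le e^{P^3}$ such that
$$|f_b(x)-\xi_t|\le 1/H\quad\text{for all $x$ in the core of each chosen cell $t$.}$$

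In particular, any $M$ points at mutual $\ell_\infty$ distance at least $1/H$ can be given arbitrary labels, within $1/H$. Indeed, for $h=1/H$, a uniformly random $x_0$ puts them all in cores with probability at least $1-2dM/H>0$. For fixed $d$ and the smallest admissible width, this takes $\sqrt M$ biases up to logarithmic factors. That is the optimal order even when all weights are trained (Vardi et al., 2022).

We also cover inputs near a low-dimensional set.

**Assumption 3.** The support of $X$ lies within distance $\rho\ge0$ of a set $\mathcal M$. For some $A\ge1$, $d_{\mathcal M}\ge1$ and every $\varrho\in(0,1]$, the set $\mathcal M$ can be covered by at most $A\varrho^{-d_{\mathcal M}}$ Euclidean balls of radius $\varrho$.

Every compact $d_{\mathcal M}$-dimensional submanifold satisfies the covering condition for some $A$.

**Corollary 4 (Approximation).** Let Assumption 2 hold, and let $X$ have any distribution on $[0,1]^d$. Put
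$$D=3\sqrt d\,M^{-1/d}. \tag{1}$$
If Assumption 3 holds and $M\ge9A$, one may instead put
$$D=2d^{3/2}\{\rho+(9A/M)^{1/d_{\mathcal M}}\}. \tag{2}$$
There are a set $\Omega$ with $\mathbb P(X\notin\Omega)\le4d/H$ and a measurable map $\pi$ from $\Omega$ to the support of $X$, with $\|\pi(x)-x\|_2\le D$, such that the following holds on $\mathcal G$. For every $f:[0,1]^d\to[-1,1]$, some $g\in\mathcal F$ satisfies $|g-f\circ\pi|\le1/H$ on $\Omega$. In particular, for measurable $f$,
$$\inf_{g\in\mathcal F}\mathbb E|g(X)-f(X)|\le\omega_f(D)+9d/H .$$

No choice of frozen weights does substantially better than a random one.

**Theorem 5 (Optimality).** Fix arbitrary weights in a fully connected network with width $N$ and $L$ layers. The class $\{f_b\}$, with unrestricted $b$, has VC dimension at most $CNL^2\log(2NL)$. For each $\alpha\in(0,1]$ there is an $f:[0,1]^d\to[-1,1]$ with $\omega_f(t)\le t^\alpha$ and
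$$\inf_b\|\bar f_b-f\|_{L^1([0,1]^d)}\ge c\,d^{-\alpha}\{NL^2\log(2NL)\}^{-\alpha/d}.$$

For fully trained networks the rate is $(N^2L^2)^{-\alpha/d}$ up to logarithmic factors (Shen, Yang and Zhang, 2020). Freezing the weights therefore has the same effect as taking the square root of the width. In terms of the number $p$ of trainable parameters, both rates are $(pL)^{-\alpha/d}$.

## 4. Non-asymptotic error bounds

**Theorem 6.** Suppose that Assumptions 1 and 2 hold and that $H\ge dn$. On $\mathcal G$, for every distribution of $(X,Y)$ satisfying Assumption 1, with probability at least $1-\delta$ over the sample,
$$\mathcal E(\hat f_n)\le\underbrace{C\left(\frac{NL^2P+\log(1/\delta)}{n}\right)^{1/(2-\theta)}}_{\text{estimation error}}+\underbrace{3B_\phi\,\omega_{f^*}(D)}_{\text{approximation error}} .$$
Here $C$ depends only on $B_\phi$ and $c_0$, and $D$ is given by (1). If Assumption 3 holds and $M\ge9A$, then $D$ may be taken from (2).

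This follows by inserting Corollary 4 into Lemma 1, since $\mathcal E(g)\le B_\phi\mathbb E|g-f^*|$ and $d/H\le1/n$.

The event $\mathcal G$ does not depend on the distribution, so one draw of the weights serves all tasks. Apart from logarithms, the architecture enters only through $NL^2$, so wide and narrow networks perform equally well. With (2), the ambient dimension does not appear in the exponent, and the curse of dimensionality is avoided.

## 5. Examples

Suppose that $|\eta(x)-\eta(x')|\le\lambda\|x-x'\|_2^\alpha$ with $\alpha\in(0,1]$. We work under the conditions of Theorem 6, with $D$ given by (2). Constants may now depend on $\lambda$, $\alpha$ and the noise parameters below. The rates are stated for fixed $\delta$ and $A$, for $H$ a fixed power of $n$, and for $n$ large enough that the prescribed value of $NL^2$ is compatible with Assumption 2. This last requirement is polynomial in $d$. Using (1) instead gives the same rates with $d$ in place of $d_{\mathcal M}$ and no assumption on the support.

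### 5.1 Example 1: Least squares

For $\phi(a)=(1-a)^2$ we have $f^*=2\eta-1$ and $\mathcal E(f)=\mathbb E|f-f^*|^2$, so $\theta=1$. Lemma 1 and Corollary 4 give
$$\mathcal E(\hat f_n)\le C\left\{D^{2\alpha}+\frac{NL^2P+\log(1/\delta)}n\right\}.$$
Take $NL^2\asymp P^7n^{d_{\mathcal M}/(2\alpha+d_{\mathcal M})}$, and suppose that $\rho\le n^{-1/(2\alpha+d_{\mathcal M})}$. The bound is then of order
$$(d^{3\alpha}+\log^8n)\,n^{-2\alpha/(2\alpha+d_{\mathcal M})}.$$
The exponent is minimax optimal (Stone, 1982; Yang, 1999).

### 5.2 Example 2: SVM

Let $\phi(a)=\max\{1-a,0\}$. Assume the noise condition $\mathbb P(|2\eta(X)-1|\le t)\le c_{\rm noise}t^q$ for all $t>0$, where $0\le q<\infty$.

Here $f^*=\operatorname{sign}(2\eta-1)$, and for $|f|\le1$,
$$R(f)-R_0\le\mathcal E(f)=\mathbb E\big[|2\eta-1|\,|f-f^*|\big].$$
For every $t>0$ we have $\mathbb E|f-f^*|\le2c_{\rm noise}t^q+\mathcal E(f)/t$. Optimizing over $t$ gives Assumption 1 with $\theta=q/(q+1)$.

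If $f^*(\pi(x))\ne f^*(x)$, then $|2\eta(x)-1|\le2\lambda D^\alpha$. Corollary 4, applied to $f^*$, therefore provides $g\in\mathcal F$ with $\mathcal E(g)\le CD^{\alpha(q+1)}+9/n$. By Lemma 1,
$$R(\hat f_n)-R_0\le C\left\{D^{\alpha(q+1)}+\left(\frac{NL^2P+\log(1/\delta)}n\right)^{\frac{q+1}{q+2}}\right\}.$$
Put $\nu=\alpha(q+2)+d_{\mathcal M}$. Take $NL^2\asymp P^7n^{d_{\mathcal M}/\nu}$, and suppose that $\rho\le n^{-1/\nu}$. The bound is then of order
$$(d^{3\alpha(q+1)/2}+\log^8n)\,n^{-\alpha(q+1)/\nu}.$$
The exponent is minimax optimal, already when $\mathcal M$ is a face of the cube (Audibert and Tsybakov, 2007, Theorem 4.1).

## 6. Related works

### 6.1 Approximation with frozen weights

The closest work is Williams et al. (2025). Their proof waits until a random layer contains near copies of the units of a trained network, and uses the biases to switch the other units off. We also use biases as switches. Our gain comes from combining the exponentially many settings of these switches, and from storing information in the real values of the biases.

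Giannou et al. (2023) and Burkholz (2024) showed that trainable normalization layers make random networks expressive, and the square-root relation between widths appears in the former paper. Those layers provide a real *multiplier* for each unit, so a weight matrix can be matched by solving a linear system. With biases alone, the multipliers are restricted to $\{0,1\}$. Shen, Yang and Zhang (2022) train few parameters but design the remaining ones by hand. He et al. (2026) study the transition from random features to fully trainable networks.

Approximating weights by random subset sums (Lueker, 1998) was introduced to the study of lottery tickets by Pensia et al. (2020), following Malach et al. (2020). There, single connections may be deleted. Deleting whole units leads to multidimensional subset sums. For these, the bounds of Becchetti et al. (2022) and da Cunha et al. (2023) are at least quadratic in the dimension, whereas Lemma 7 is nearly linear. Its proof combines Fourier inversion, familiar from random discrepancy problems (Hoberg and Rothvoss, 2019), with the restriction to a ray used for Remez-type inequalities (Brudnyi and Ganzburg, 1973; Kovrijkine, 2001).

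The additional factor $L$ in the capacity of deep networks comes from bit extraction (Bartlett et al., 2019; Yarotsky, 2018; Shen, Yang and Zhang, 2020). Vardi et al. (2022) split a data set into groups, store each group in a few real numbers, and decode them by folding maps of the kind used by Telgarsky (2016). We follow this outline. Their decoder needs exact arithmetic, while in a random network every stored quantity leaks into every other. Step 4 of the proof of Theorem 3 replaces that decoder.

### 6.2 Error bounds in regression and classification

For fully trained networks, optimal rates under the hinge loss were obtained by Kim et al. (2021), Yang et al. (2024) and Zhang et al. (2025). Rates governed by the covering dimension of the inputs are due to Nakada and Imaizumi (2020). The new point in Section 5 is that no weight is trained.

The approximate manifold setting is that of Shen et al. (2021), whose exponent involves a dimension of order $d_{\mathcal M}\log d$. We compare our rates with the minimax rates rather than with the exponents in their examples. For $q=0$, their hinge exponent exceeds the minimax one, because a product of layer norms in their covering bound is treated there as a constant.

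## 7. Conclusion

Up to logarithmic factors, the biases of a randomly initialized ReLU network are as effective as the same number of unrestricted parameters for memorization, for Hölder approximation and for classification. In a CNN, untied biases can undo both the sharing and the freezing of the filters.

These results concern representation and exact empirical risk minimization. We do not show that gradient descent finds the biases, and we have not optimized the logarithmic factors. Three further questions remain open:

- Does the sharp law hold in the uniform norm?
- Does it extend to smoothness $\alpha>1$?
- Is the factor $L\log\Lambda$ in Theorem 2 necessary?

## Appendix A. Subset sums and random blocks

**Lemma 7.** Let $\alpha_j\in\mathbb R^r$ and $\beta_j\in\mathbb R^s$, $j\le N$, be independent standard Gaussian vectors. Let $\varepsilon,\delta\in(0,1)$ and
$$N\ge Crs\{\log^2(2rs)+\log(1/\varepsilon)\}\log(2/\delta).$$
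With probability at least $1-\delta$, every $T\in\mathbb R^{r\times s}$ with $\|T\|_F\le1$ is within Frobenius distance $\varepsilon$ of $\sum_{j\in\mathcal J}\alpha_j\beta_j^\top$ for some $\mathcal J\subset\{1,\dots,N\}$.

*Proof.* Put $p=rs$, identify $\mathbb R^{r\times s}$ with $\mathbb R^p$, and write $v_j=\alpha_j\beta_j^\top$. We first consider one group of $J=\lceil C'p\{\log^2(2p)+\log(1/\varepsilon)\}\rceil$ vectors, with $C'$ large. Put $R=5\sqrt{Jp}$. Let $B_R$ be the centered ball of radius $R$, let $V$ be its volume, and let $V_1$ be the volume of the unit ball.

*Step 1: the smoothed law of a subset sum is almost band-limited.* Given the $v_j$, let $\mu$ be the law of the sum over a uniformly random subset. Its Fourier transform satisfies
$$|\hat\mu(\xi)|^2=\prod_j\frac{1+\cos\langle\xi,v_j\rangle}2 .$$
Integrating first over $\alpha_j$ and then over $\beta_j$ gives
$$\mathbb E\cos\langle\xi,v_j\rangle=\det(I+\xi^\top\xi)^{-1/2}\le(1+\|\xi\|_F^2)^{-1/2}.$$
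Hence $\mathbb E|\hat\mu(\xi)|\le\{(1+2^{-1/2})/2\}^{J/2}\le e^{-J/13}$ whenever $\|\xi\|_F\ge1$.

Let $\psi$ be the convolution of the uniform density on $B_{\varepsilon/4}$ with itself. Then $0\le\hat\psi\le1$ and $(2\pi)^{-p}\int\hat\psi=\psi(0)=V_1^{-1}(4/\varepsilon)^p$. Define
$$f=V\cdot(\mu*\psi),\qquad g(z)=\frac V{(2\pi)^p}\int_{\|\xi\|_F\le1}\hat\mu(\xi)\hat\psi(\xi)e^{i\langle\xi,z\rangle}d\xi .$$
Both functions are real and continuous. Fourier inversion gives $\mathbb E\|f-g\|_\infty\le e^{-J/13}(4R/\varepsilon)^p$. Also $\mathbb E\int\|z\|^2d\mu=Jp/2$. By Markov's inequality, with probability at least $7/8$,
$$\|f-g\|_\infty\le\tau:=16e^{-J/13}(4R/\varepsilon)^p,\qquad\int\|z\|^2d\mu\le8Jp .$$
In this case, call the group *good*.

For a good group, $\mu$ gives mass at least $1/2$ to the ball of radius $4\sqrt{Jp}$. Hence $f(z_0)\ge1/2$ for some $z_0\in B_R$. Since $V_1\le(2\pi e/p)^{p/2}$, every derivative of $g$ along a unit direction, of any order, is bounded by
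$$VV_1(2\pi)^{-p}\le(eR/p)^p\le e^R .$$

*Step 2: a good group covers most of $B_R$.* Suppose that $U=\{z\in B_R:f(z)=0\}$ has volume at least $V/4$. In polar coordinates about $z_0$, a ray of length $l$ inside $B_R$ contributes $l^p/p$ to $V$. Its contribution to the volume of $U$ is at most $l^{p-1}$ times the length of its intersection with $U$. So some ray of length $l\in(0,2R]$ meets $U$ in a set of length at least $l/(4p)$.

Put $K=\lceil20R\rceil$. On this ray, choose $K$ points of $U$ with gaps at least $l/(4pK)$. At these points $|g|\le\tau$. The absolute values of their Lagrange basis polynomials at $z_0$ sum to at most
$$\sum_{i=1}^K\frac{(4pK)^{K-1}}{(i-1)!\,(K-i)!}\le(8ep)^K .$$
The interpolation formula with remainder gives
$$\frac12\le f(z_0)\le\tau+\tau(8ep)^K+e^R\frac{(2R)^K}{K!}\le2\tau(8ep)^K+\frac14 .$$
On the other hand, $(R/p)^p\le e^R$ implies
$$\log\{\tau(8ep)^K\}\le-J/13+p\log(4p/\varepsilon)+C\sqrt{Jp}\log(2p).$$
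For large $C'$ this is less than $\log(1/8)$, a contradiction. Thus $\{f>0\}\cap B_R$ has volume greater than $3V/4$. Each of its points is within $\varepsilon/2$ of a subset sum.

*Step 3: two good groups cover the unit ball.* Let $S$ and $S'$ be these sets for two disjoint good groups, and let $\|T\|_F\le1$. Both $S$ and $T-S'$ lie in $B_{R+1}$. Since $R\ge5p$, this ball has volume at most $e^{1/5}V<3V/2$. The two sets therefore intersect, and $T$ is within $\varepsilon$ of a subset sum.

A pair of groups is good with probability at least $3/4$. Taking $\lceil\log(2/\delta)\rceil$ independent pairs completes the proof. ∎

Next, consider one position of a random block. Its first layer has fan-in $F$ and $N$ channels, and is followed by $k\ge2$ pointwise layers with $N$ channels. The last layer need only have $r$ channels. Suppose that all but $s$ fixed input coordinates vanish. Let $w_j\in\mathbb R^s$ be the $j$th filter of the first layer, restricted to these coordinates. Let $a_j\in\mathbb R^r$ consist of the first $r$ entries of the $j$th column of the product of the pointwise matrices.

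**Lemma 8.**

(a) Fix a bounded set of inputs $z$, a set $\mathcal J$ of channels, real numbers $t_j$, and $c\in\mathbb R^r$. The biases can be chosen so that the first $r$ preactivations of the last layer equal
$$c+\sum_{j\in\mathcal J}a_j\,\sigma(w_j^\top z+t_j),$$
and all its other preactivations are negative. In particular, the block can compute $c+\sum_{j\in\mathcal J}a_jw_j^\top z$.

(b) We have $a_jw_j^\top=Q\alpha_j\beta_j^\top$, where $\beta_j=\sqrt{F/2}\,w_j$ and the $\alpha_j,\beta_j$ are independent standard Gaussian vectors, independent of the positive definite matrix $Q$. If $N\ge400r$, then with probability at least $1-2ke^{-N/800}$ the singular values of $Q$ lie in $[1.2^k/\sqrt{NF},\,2^k]$.

(c) Let $\gamma,\delta\in(0,1)$, $1.2^k\ge B\sqrt{NF}$ and
$$N\ge Crs\{\log^2(2rs)+k+\log(1/\gamma)\}\log(2/\delta).$$
With probability at least $1-\delta$, every matrix $A$ with $\|A\|_F\le B$ is within Frobenius distance $\gamma$ of some $\sum_{j\in\mathcal J}a_jw_j^\top$.

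*Proof.* (a) In the first layer, give channel $j\in\mathcal J$ the bias $t_j$, and give the other channels very negative biases. In the intermediate layers, take the biases so large that every preactivation is positive. These layers are then affine on the given inputs. The last bias replaces the accumulated constant by $c$ and switches off the remaining channels. Taking the $t_j$ large gives the linear case.

(b) Let $\Pi$ consist of the first $r$ rows of the product of the last $k-1$ matrices. Given $\Pi$, the $a_j$ are independent $\mathcal N(0,2\Pi\Pi^\top/N)$ vectors. So we may take $Q=2(NF)^{-1/2}(\Pi\Pi^\top)^{1/2}$.

Build $\Pi$ by multiplying on the right by one matrix at a time. On the current row space, each new factor acts as an $r\times N$ Gaussian matrix with entries of variance $2/N$. A standard Gaussian $r\times N$ matrix has all its singular values within $\sqrt r+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). With $t=\sqrt N/20$, each factor has singular values in $[1.2,2]$. This proves the claim.

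(c) Apply Lemma 7 to $Q^{-1}A$ with tolerance $2^{-k}\gamma$. ∎

## Appendix B. Proofs of the main results

### B.1 Proof of Lemma 1

Each layer after the first expands $\ell_\infty$ distances by at most $NH\le H^2$. Hence $\|f_b-f_{b'}\|_\infty\le LH^{2L}\|b-b'\|_\infty$. It follows that $\mathcal F$ has a $1/n$-net in the uniform norm with log-cardinality at most $CNL(P^3+LP)\le CNL^2P$.

Put $u=\{NL^2P+\log(1/\delta)\}/n$. We may assume $u\le1$, since $\mathcal E\le2B_\phi$. The variable $\phi(Yf(X))-\phi(Yf^*(X))$ is bounded by $2B_\phi$ and has second moment at most $B_\phi^2c_0\mathcal E(f)^\theta$. Let $\mathcal E_n(f)$ be its sample mean. Apply Bernstein's inequality on the net, followed by Young's inequality. With probability at least $1-\delta$, every $f$ in the net satisfies
$$|\mathcal E_n(f)-\mathcal E(f)|\le C\sqrt{\mathcal E(f)^\theta u}+Cu\le\tfrac12\mathcal E(f)+Cu^{1/(2-\theta)} .$$
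The outer inequality extends to $\mathcal F$ at a cost of $C/n$. The lemma follows from $\mathcal E_n(\hat f_n)\le\mathcal E_n(f)$. ∎

### B.2 Proof of Theorem 2

Put $\gamma'=\varepsilon/(3L^2\Lambda^L)$. Apply Lemma 8(c) to block $\ell$ with
$$r=r_\ell,\quad s=s_\ell,\quad F=\kappa_\ell N_{\ell-1},\quad B=\Lambda\sqrt{r_\ell},\quad\gamma=\gamma'/\sqrt{\kappa_\ell},$$
and failure probability $\delta/L$. Its hypotheses follow from those of the theorem. The resulting event depends only on the filters, so it serves all positions and all targets at once.

The biases at different positions are separate parameters. By Lemma 8(a), the expanded CNN can therefore compute, in its first $r_\ell$ channels, a locally connected network with the biases $c_{\ell,i}$ and with matrices satisfying $\sqrt{\kappa_\ell}\|\tilde A_{\ell,i}-A_{\ell,i}\|_2\le\gamma'$. The other channels are zero between blocks.

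The input to layer $\ell$ of the target has $\|\cdot\|_*$ norm at most $\ell\Lambda^{\ell-1}$. So the error $e_\ell$ after layer $\ell$ satisfies $e_0=0$ and
$$e_\ell\le(\Lambda+\gamma')e_{\ell-1}+\gamma'\ell\Lambda^{\ell-1}.$$
Since $\gamma'\le1/L$, we obtain $e_L\le3\gamma'L^2\Lambda^L=\varepsilon$. ∎

### B.3 Proof of Theorem 3

The network first maps each core to an integer key. It then adds a small shift that is shared by a group of $T$ consecutive keys. Finally it runs an expanding map for $T$ stages. The shift is chosen so that the $j$th member of each group enters a small window at stage $j$ and at no other stage, at a place that encodes its label.

Put
$$\gamma=e^{-2P^3},\qquad\zeta=e^{-P^3}.$$
All $O(\cdot)$ constants are absolute. Since $H$ is large, $\zeta$ is smaller than every fixed power of $1/H$ used below.

**Step 0: the event $\mathcal G$.** Let $k=\lceil CP\rceil$ with $C$ large. Cut the network into $L'\ge cL/P$ consecutive blocks, each with between $k+1$ and $2k+2$ layers. We require three properties.

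(G1) All weights are at most $H$ in absolute value.

(G2) Each block can implement every matrix of Frobenius norm at most $H^{20}$ within $\gamma$, with an arbitrary constant term. The matrices act on the first $8d$ channels, except that the first block has $d$ inputs and the last has one output.

(G3) In each interior block, take $r=s=1$ in Lemma 8 and form $\lfloor N/J\rfloor$ disjoint sets of $J=\lceil CP^4\rceil$ channels. In the first set, some of the products $a_jw_j$ sum to within $\gamma$ of $1$. Every other set contains a channel with $w_j>0$ and $\mu:=a_jw_j\ge1$. It also contains further channels with $w_j>0$ whose products sum to $-\mu'$, where $|\mu-\mu'|\le\gamma$.

Property (G1) follows from the Gaussian tail bound. Property (G2) follows from Lemma 8(c), with failure probability $H^{-4}$ per block.

For (G3), Lemma 8(b) gives $2\le Q\le H^{O(1)}$, and Lemma 7 handles the first set. Now consider another set. Except with probability $e^{-cJ}$, its first half contains a channel with $\beta_j>0$ and $\alpha_j\beta_j\in[1/2,1]$, and its second half contains at least $J/8$ channels with $\beta_j>0$. The sign of $\beta_j$ is independent of $\alpha_j\beta_j$. So Lemma 7 applies to the latter channels, with tolerance $\gamma/Q$ and failure probability $H^{-4}$. A union bound gives $\mathbb P(\mathcal G)\ge1-1/H$.

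**Step 1: modules.** A *module* is a ReLU network with $O(P)$ layers, width at most $8d$, matrices of Frobenius norm at most $H^{20}$, and biases of size $H^{O(1)}$. A quantity that is merely carried through a layer, or passed to the next module, is shifted by a constant so that its preactivation is at least $1$. An input of size $H^{O(1)}$ is *regular* if every preactivation has absolute value between $H^{-O(1)}$ and $H^{O(1)}$.

We implement a module with one block per layer, using (G2). An error $\gamma$ in each matrix changes the preactivations by at most $\gamma e^{O(P^2)}\le\zeta$. The same bound holds for the product of the matrices along a fixed activation pattern. At a regular input the pattern therefore does not change. This proves the following statement.

> **(R)** On a convex set of regular inputs, the ideal and the implemented module are both affine. Their values, and their linear parts, differ by at most $\zeta$.

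The network formed by the implemented matrices is also globally $\zeta^{-1}$-Lipschitz, because $e^{O(P^2)}\le\zeta^{-1}$.

**Step 2: keys.** Let $y\in[0,2^I]$ be at distance at least $1/H$ from $\mathbb Z$. Its integer part is computed from $t=0$ by the updates
$$t\leftarrow t+2^i\big\{\sigma\big(H(y-t-2^i)+\tfrac12\big)-\sigma\big(H(y-t-2^i)-\tfrac12\big)\big\},\qquad i=I-1,\dots,0.$$
Every such $y$ is regular. Applying this to each coordinate of $(x+x_0)/h$ computes the cell index on every core.

Discard any cells with empty cores. At most $M\le H$ cells remain. For $\lambda$ uniform on $\{1,\dots,\lceil H^2\rceil\}^d$, two given indices have the same inner product with $\lambda$ with probability at most $H^{-2}$. So we can fix $\lambda$ for which the *keys*
$$K_t=1+\langle\lambda,t\rangle$$
are distinct integers in $[1,H^5]$. One module maps each core to its key. By (R), its implementation has error at most $\zeta$.

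Let $T=\lfloor cL/P^2\rfloor\ge1$ with $c$ small. Apply $T+3$ modules that compute $v\mapsto\lfloor v+1/2\rfloor$ in the same way. The interval $[K_t-\frac14,K_t+\frac14]$ consists of regular inputs, and the ideal map is constant on it. By (R), each application leaves the image of core $t$ within $\zeta$ of $K_t$ and multiplies its diameter by at most $\zeta$. The final diameter is at most $\zeta^{T+3}$.

Choose one *reference point* in each image. Until Step 5 we follow only these points.

**Step 3: one free shift per group.** Sort the keys and split them into $E\le\lceil M/T\rceil$ consecutive groups of at most $T$ keys. Let $\vartheta_e$ be the smallest key of group $e$, minus $1/2$. Assign to each group its own set of channels from (G3), using as many consecutive blocks as necessary. In each of these blocks, the first set of channels carries $v$ with a coefficient within $\gamma$ of $1$.

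For $w_j>0$ we have $a_j\sigma(w_j(v-\vartheta))=a_jw_j\,\sigma(v-\vartheta)$. By Lemma 8(a), the set assigned to group $e$ can add the term
$$\mu_e\,\sigma(v-\vartheta_e+z_e/\mu_e)-\mu_e'\,\sigma(v-\vartheta_e),$$
where $z_e$ is a free real number. If $|z_e|\le H^{-2}$ and $v$ is within $1/8$ of an integer, this term equals
$$\mathbf 1\{v>\vartheta_e\}\,\{z_e+(\mu_e-\mu_e')(v-\vartheta_e)\}.$$
The total displacement over all these blocks is at most $1/H+\zeta$. So the last formula remains valid throughout.

All points of a group have the same activation pattern. Hence the reference point of a cell $t$ in group $e$ is sent to
$$K_t'+c_e,\qquad c_e=\sum_{e'\le e}\Gamma_{ee'}z_{e'} .$$
Here $|K_t'-K_t|\le2\zeta$ and $|\Gamma_{ee'}-1|\le\zeta$, and neither $K_t'$ nor $\Gamma$ depends on $z$.

The lower triangular matrix of ones has an inverse of $\ell_\infty$ operator norm at most $2$. So $\Gamma$ has an inverse of norm at most $3$. Consequently, the shifts $c_1,\dots,c_E$ can be given arbitrary values in $[-H^{-3},H^{-3}]$, exactly and independently of one another.

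**Step 4: decoding.** Put
$$\tau=H^{-2},\qquad a=H^{-4},\qquad G=H^{12}.$$
Let $\Delta(y)$ be the distance from $y$ to the nearest odd integer. On $[0,2^I]$ it is computed by the folds $y\leftarrow|y-2^i|$, $i=I-1,\dots,0$. We take $I=\lceil\log_2H^{18}\rceil$.

One module initializes three registers by $v\mapsto(u,v,o)=(v,v,0)$. It is followed by $T$ stages. Each stage is a module, with its own parameter $\chi\in[0,2]$, that computes
$$y=Gu+\chi v,\qquad u^+=\Delta(y),\qquad v^+=v,\qquad o^+=o+\frac{\sigma(u^+-1+4\tau)}\tau .$$
An input of size $H^{O(1)}$ with $0\le y\le H^{18}$ is regular if
$$\operatorname{dist}(y,\mathbb Z)\ge\tau/2\quad\text{and}\quad|\Delta(y)-1+4\tau|\ge\tau/2. \tag{3}$$

We choose the stages one at a time, together with nested intervals $I_e^j$ of length $aG^{-j}$, starting from $I_e^0=[-a/2,a/2]$. We maintain the following properties after $j$ stages, for every cell $t$ in group $e$ and all $c_e\in I_e^j$.

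(i) The registers $u_t,v_t,o_t$ are affine functions of $c_e$. Their slopes satisfy
$$(1-5/G)^{j+1}\le\frac{|u_t'|}{G^j}\le(1+5/G)^{j+1},\qquad|v_t'|\le2|u_t'|,\qquad|o_t'|\le2|u_t'|/\tau .$$

(ii) We have $0<u_t\le H^5+1$ and $|v_t-K_t|\le a/2+(j+3)\zeta\le a$.

(iii) If $t$ is among the first $j$ members of its group, then $|o_t-2-\xi_t|\le3a/\tau+(j+1)\zeta$. Otherwise $|o_t|\le(j+1)\zeta$.

For $j=0$ these follow from (R). Suppose they hold for some $j<T$. By (i), $|u_t'|/G^j$ is within $H^2/G$ of $1$.

*Choice of the new center.* Fix a group $e$. Let $c^0$ be the center of $I_e^j$, and let $t_*$ be the $(j+1)$th member of the group. Choose $y_*$ with
$$\Delta(y_*)=1-2\tau+\tau\xi_{t_*},\qquad|y_*-Gu_{t_*}(c^0)|\le1 .$$
For $\chi\in[0,2]$, define $c(\chi)$ by the affine equation
$$Gu_{t_*}(c(\chi))+\chi K_{t_*}=y_* .$$
Then $|c(\chi)-c^0|\le6H^5G^{-j-1}\le|I_e^j|/4$.

For any other member $t$ of the group, $u_t'/u_{t_*}'=\pm1+O(H^2/G)$. Therefore
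$$y_t(\chi):=Gu_t(c(\chi))+\chi K_t=\text{const}+\chi(K_t\mp K_{t_*})+O(H^{-5}), \tag{4}$$
where the constant does not depend on $\chi$. The keys are distinct positive integers, so $K_t\mp K_{t_*}$ is a nonzero integer. If the group has no $(j+1)$th member, put $c(\chi)=c^0$. Then (4) holds with the coefficient $K_t$.

*Choice of $\chi$.* Let $\chi$ be uniform on $[0,2]$. The main term of (4) is then uniform modulo $1$, so
$$\mathbb P\{\operatorname{dist}(y_t(\chi),\mathbb Z)\le5\tau\}\le12\tau .$$
There are at most $H$ cells in total, and $12\tau H<1$. So a single $\chi$ gives $\operatorname{dist}(y_t(\chi),\mathbb Z)>5\tau$ for all $t\ne t_*$ in all groups. Fix this $\chi$ and implement the stage. Let $I_e^{j+1}\subset I_e^j$ be the interval of length $aG^{-j-1}$ centered at $c(\chi)$.

*Verification.* For $c_e\in I_e^{j+1}$, properties (i) and (ii) show that $y=Gu_t+\chi v_t$ is within $3a$ of $y_t(\chi)$ if $t\ne t_*$, and within $3a$ of $y_*$ if $t=t_*$. In both cases (3) holds. In the first case the ideal increment of $o_t$ is zero. In the second it is within $3a/\tau$ of $2+\xi_{t_*}$. Now (R) gives (ii) and (iii), and shows that the new registers are affine on $I_e^{j+1}$.

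The ideal new slope of $u_t$ is $\pm(Gu_t'+\chi v_t')$, where $|\chi v_t'|\le4|u_t'|$. The ideal slope of $v_t$ is unchanged. The ideal slope of $o_t$ changes by at most $(G+4)|u_t'|/\tau$. By (R), each implemented slope differs from the ideal one by at most $4\zeta|u_t'|/\tau\le|u_t'|$.

Thus $|u_t'|$ is multiplied by a factor in $[G-5,G+5]$. The other two new slopes are at most $3|u_t'|$ and $(G+7)|u_t'|/\tau$ in absolute value. This proves (i) and completes the induction.

**Step 5: conclusion.** Choose $c_e\in I_e^T$ for every $e$, and realize these shifts by Step 3. Let the remaining blocks carry $o$ by approximate identities, and subtract $2$ at the output. By (iii), the output at each reference point is within $3H^{-2}+O(H\zeta)$ of its label.

Consider any other point of core $t$. After Step 2 it is within $\zeta^{T+3}$ of the reference point. Step 3 and the final identities each expand this distance by at most $2$. The $T+1$ modules of Step 4 expand it by at most $\zeta^{-T-1}$. So the error is at most $1/H$ on the whole core.

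Steps 2 and 4 use $O(TP)\le L'/3$ blocks, by the choice of $T$. Another $L'/3$ blocks hold at least $cNL/P^5$ groups in Step 3. This is at least $\lceil M/T\rceil$ when $C_0$ is large.

Finally, all registers have size $H^{O(1)}$. By (G1), the signals inside a block have size $e^{O(P^2)}$, and so do the biases needed in Lemma 8(a). Hence $\|b\|_\infty\le e^{P^3}$. ∎

### B.4 Proof of Corollary 4

Take $x_0$ uniform on $[0,h)^d$. A fixed point lies outside the cores with probability at most $2d/H$. So with probability at least $1/2$, the union of the cores has $X$-probability at least $1-4d/H$.

For (1), suppose first that $M^{1/d}\ge2$. Take $h=1/(\lfloor M^{1/d}\rfloor-1)\le3M^{-1/d}$. There are then at most $M$ cells, each of diameter at most $D$. If $M^{1/d}<2$, take $h=3$ and $x_0=(1,\dots,1)$, so that the cube is a single core.

For (2), take $h=2d\{\rho+(9A/M)^{1/d_{\mathcal M}}\}$. The support of $X$ is covered by at most $M/9$ balls of radius $h/(2d)$. Each ball meets at most $(1+1/d)^d\le e$ cells in expectation. So with probability greater than $2/3$, at most $M$ cells meet the support. Each has diameter at most $D$.

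In both cases $h\ge1/H$, and some $x_0$ has all the required properties. Let $\Omega$ be the union of the cores of the cells that meet the support. Let $\pi$ send each such core to one support point of its cell. Apply Theorem 3 with the values of $f$ at these points as labels. The last claim follows because $|g-f|\le2$ outside $\Omega$. ∎

### B.5 Proof of Theorem 5

Consider a frozen network with $L$ layers and $p$ units, hence $p$ biases, and fix $K$ inputs. Record for each preactivation whether it is positive. Once this pattern is fixed in the earlier layers, the at most $Kp$ preactivations of the next layer are affine in $b\in\mathbb R^p$. By the standard count for affine functions, they have at most $(Kp+1)^p$ patterns. The total number of patterns is therefore at most
$$(Kp+1)^{pL}. \tag{5}$$
This is the layerwise argument of Bartlett et al. (2019).

Here $p\le NL$. So for all $K\ge K_0:=CNL^2\log(2NL)$, the quantity (5) is at most $e^{K/8}/2$. This proves the bound on the VC dimension.

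Now divide $[0,1]^d$ into $K=J^d$ equal cubes $Q$, where $J=\lceil K_0^{1/d}\rceil$. For independent uniform signs $s=(s_Q)$, define
$$g_s(x)=\tfrac12s_Q\operatorname{dist}(x,\partial Q)^\alpha,\qquad x\in Q .$$
Then $\omega_{g_s}(t)\le t^\alpha$.

Fix one relative location within a cube, and consider the $K$ corresponding points. By Hoeffding's inequality and (5), with probability at least $1/2$ the pattern of every $f_b$ disagrees with $s$ at $K/4$ or more of these points. At each such point, $|\bar f_b-g_s|\ge|g_s|$. Integrating over the relative location gives
$$\mathbb E_s\inf_b\|\bar f_b-g_s\|_{L^1}\ge\tfrac18\|g_s\|_{L^1}\ge\tfrac1{32}(4dJ)^{-\alpha}.$$
The last step holds because at least half of each cube is at distance $1/(4dJ)$ or more from its boundary. Since $J\le2K_0^{1/d}$, some choice of $s$ gives the stated bound. ∎
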